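# Hidden Agents on Sparse Undirected Networks Reproduce Second-Order but Not Third-Order Friedkin–Johnsen Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order Friedkin–Johnsen (FJ) model of Zhang, Xu, Zhang and Chen is a classical FJ model on a dense graph, and their algorithm replaces this graph by a sparse one. We determine how far such a replacement can be improved. A *surrogate* is any classical FJ model on an undirected graph, with arbitrary weights, retuned resistances, and additional hidden agents whose innate opinions are fixed. Its error is the largest deviation from the higher-order equilibrium, over all original agents and all innate opinion vectors. Suppose that the original graph has $m$ edges and that its agents share a resistance $\alpha\in(0,1)$. Models of order two have exact surrogates with $3m$ edges. We prove that for every model of finite order at least three, a sufficiently small constant error requires $\Omega(m^2)$ edges, even on trees. For arbitrary coefficients, we characterize the best worst-case error of surrogates with $m^{1+o(1)}$ edges. Up to a factor depending only on $\alpha$, it is the distance from the coefficients to the sequences that count weighted walks in undirected graphs. For the pure model of any order at least three, it is exactly $(1-\alpha)/2$, which is attained by ignoring the network.

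**Keywords:** Opinion dynamics · social network · random walk · Schur complement · lower bound

## 1 Introduction

People in social networks are influenced by their friends, and also by individuals several links away. A basic question about a model of such long-range influence is whether pairwise interactions on a network of comparable size could produce the same opinions. If so, the theory and algorithms for pairwise models carry over at little cost.

A standard pairwise model is that of Friedkin and Johnsen (1990). On an undirected graph, its equilibrium opinions are the voltages of an electrical network (Ghaderi and Srikant 2014). Zhang et al. (2021) extended the model by replacing the transition matrix $P$ with a polynomial $\sum_{r\le T}\beta_rP^r$. To compute the equilibrium, they pass to a classical FJ model on a $(1+\epsilon)$-spectral sparsifier, obtained by the method of Cheng et al. (2015). Their Theorem 5 states an error of order $\epsilon\sqrt n$ for each of the $n$ agents; the lemma behind it has an additional degree-ratio factor. The argument uses only spectral similarity, so it covers all innate opinion vectors at once. However, the bound is informative only when $\epsilon$ is of order $n^{-1/2}$ or less. In that range, even the optimal sparsifiers of Batson et al. (2012) may have order $n^2$ edges.

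Hidden nodes suggest a remedy, since eliminating them from a sparse network can produce a dense one (Dörfler and Bullo 2013). For example, the two-step walk arises by eliminating one side of the bipartite double cover (see Cheng et al. 2015). In the continuum, Caffarelli and Silvestre (2007) represented fractional Laplacians using one hidden dimension. Kwaśnicki and Mucha (2017) showed that such extensions give exactly the complete Bernstein functions of the Laplacian. These results prescribe a product structure for the hidden part, so they do not limit what an arbitrary hidden network can do. Recent work on reducing higher-order dynamics to pairwise dynamics (Llabrés et al. 2026; Rommens et al. 2026) concerns group interactions rather than long walks. We know of no earlier lower bound on the size of an unrestricted hidden network that approximates a random-walk polynomial.

In this paper, we prove such bounds for agents with a common resistance $\alpha\in(0,1)$. We allow any undirected classical FJ model, with hidden agents of fixed innate opinion, to serve as a surrogate. It must be accurate for all original agents and all innate opinion vectors. Our first result is that the required size jumps from linear to quadratic between orders two and three. The lower bound holds for every coefficient vector of finite order $T\ge3$, on a tree, at a small constant error. Since the dense graph itself is an exact surrogate, the exponent is optimal. It also follows that the factor $\sqrt n$ above cannot be removed.

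Our main result describes what almost linear size can achieve. We introduce a number $\rho(\beta)$ that measures how far $(\beta_2,\beta_3,\dots)$ is from counting weighted walks in an undirected graph. The best worst-case error $\delta^*$ of surrogates with $m^{1+o(1)}$ edges satisfies
$$\frac{\alpha(1-\alpha)}{2(2-\alpha)(3-2\alpha)}\,\rho(\beta)\le\delta^*\le\frac{1-\alpha}{2\alpha}\,\rho(\beta).$$
The upper bound needs only $O(m)$ edges, and the ratio of the two constants tends to one as $\alpha\to1$. For the pure model $P^T$ with $T\ge3$, we obtain $\delta^*=(1-\alpha)/2$ for every $\alpha$.

The lower bounds cut reversible paths into pieces to expose a positive semidefinite kernel, an idea familiar from reflection positivity (Fröhlich et al. 1978). The difficulty is that an arbitrary hidden network has no layers along which to cut. We recover the layers from its hitting probabilities.

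## 2 Preliminaries

In this section, we fix the notation for the opinion model and recall some facts about electrical networks.

### 2.1 Graphs and the Higher-Order FJ Model

Let $G$ be a connected, simple, unweighted graph with node set $V$, having $n$ nodes and $m$ edges. Let $D=\operatorname{diag}(d_u)$ be its degree matrix and $P$ its random-walk transition matrix. The norm $\|\cdot\|$ of a matrix is its largest absolute row sum.

A *coefficient vector* is a probability vector $\beta=(\beta_r)_{r\ge1}$. Its *order* is $\sup\{r:\beta_r>0\}$, which we allow to be infinite. Put $P_\beta=\sum_r\beta_rP^r$. Fix a resistance $\alpha\in(0,1)$ and let $\theta=(1-\alpha)/\alpha$. For innate opinions $s\in[0,1]^V$, the higher-order equilibrium solves $z^*=\alpha s+(1-\alpha)P_\beta z^*$. Thus
$$z^*=\Phi^*s,\qquad \Phi^*=\bigl(I+\theta(I-P_\beta)\bigr)^{-1}.$$
The classical FJ model is the case $\beta_1=1$. In that model we also allow weighted graphs and unequal resistances.

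### 2.2 Networks and Excursions

A *network* is a finite undirected graph with positive weights $w_{xy}$, possibly with loops. Its *terminals* are the elements of $V$ and a ground node $*$. The other nodes are *interior*, and each has a path to a terminal. Write $\deg(x)=\sum_yw_{xy}$. Let $h_x$ be the distribution of the first terminal visited by the random walk from $x$. For a terminal $x$, this is the point mass at $x$.

The *weight* of a walk $x_0,\dots,x_\ell$ with $\ell\ge1$ is the product of its edge weights divided by $\prod_{0<t<\ell}\deg(x_t)$. It equals $\deg(x_0)$ times the probability of the walk, and it is invariant under reversal. An *excursion* is such a walk whose ends are terminals and whose other nodes are interior. Let $W_{uv}$ be the total weight of excursions from $u$ to $v$, and put
$$W_u=\sum_{v\in V\cup\{*\},\ v\ne u}W_{uv}=\deg(u)-W_{uu}.$$
Take the Schur complement of the Laplacian onto the terminals, and delete the row and column of $*$. By the standard walk expansion (see Durfee et al. 2018), the resulting matrix $\tilde L$ has entries $\tilde L_{uu}=W_u$ and $\tilde L_{uv}=-W_{uv}$ for $u\ne v$.

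For a set $U$ of interior nodes, let $\Gamma_U$ be the inverse of the principal submatrix of the Laplacian on $U$. Its $(x,y)$ entry is a sum over the walks from $x$ to $y$ inside $U$, including walks of length zero. Each walk contributes the product of its edge weights divided by the degrees of all its nodes. Moreover,
$$\Gamma_U=YY^\top\quad\text{for an entrywise nonnegative matrix }Y.\tag{1}$$
Indeed, $\Gamma_U=D_U^{-1/2}(I-\hat A)^{-1}D_U^{-1/2}$, where $D_U$ holds the degrees and $\hat A$ is symmetric and nonnegative with spectral radius below one. The power series of $(I-\hat A)^{-1/2}$ has positive coefficients.

## 3 Surrogate Models with Hidden Agents

In this section, we define surrogates, relate their error to the matrix $\tilde L$, and construct surrogates of linear size.

### 3.1 Surrogates and Their Error

**Definition 1.** A *surrogate* is a classical FJ model on a finite weighted undirected graph $H$ whose node set contains $V$. Loops are allowed, all degrees are positive, and every component meets $V$.

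- An agent $u\in V$ has innate opinion $s_u$ and any resistance $\alpha_u\in(0,1)$.
- Every other agent $x$ is *hidden*. It has any resistance $\alpha_x\in[0,1]$ and a constant innate opinion in $[0,1]$.

All these choices may depend on $G$, $\beta$ and $\alpha$, but not on $s$. The *size* of $H$ is its number of edges. If $z^H$ is its equilibrium, its *error* is
$$\operatorname{err}(H)=\max_{s\in[0,1]^V}\ \max_{u\in V}|z^H_u-z^*_u|.$$

When $\alpha_x<1$, put $K_x=\deg(x)\alpha_x/(1-\alpha_x)$. The equilibrium equation at $x$ is then
$$K_x(z_x-s_x)+\sum_yw_{xy}(z_x-z_y)=0.$$
Join every hidden $x$ with $0<\alpha_x<1$ to $*$ by an edge of weight $K_x$, and merge the hidden agents with $\alpha_x=1$ into $*$. A surrogate of size $M$ has at most $M$ hidden agents, so this gives a network with at most $2M$ edges. Eliminating its interior nodes yields
$$z^H|_V=\Phi s+z_0,\qquad \Phi=(I+K^{-1}\tilde L)^{-1},$$
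where $K=\operatorname{diag}(K_u)_{u\in V}$ and $z_0$ does not depend on $s$. The range of an affine function on $[0,1]^V$ has length equal to the $\ell_1$-norm of its gradient. Hence
$$\operatorname{err}(H)\ge\tfrac12\|\Phi-\Phi^*\|.\tag{2}$$

**Lemma 1.** *Let $\kappa=\frac{\alpha(1-\alpha)}{2(2-\alpha)(3-2\alpha)}$ and $e\in[0,1]$. If $\|(\theta K)^{-1}\tilde L-(I-P_\beta)\|\ge e$, then $\operatorname{err}(H)\ge\kappa e$.*

*Proof.* The matrix $E=\Phi^{-1}-(\Phi^*)^{-1}$ has norm at least $\theta e$. We have $E=\Phi^{-1}(\Phi^*-\Phi)(\Phi^*)^{-1}$ and $\|(\Phi^*)^{-1}\|\le1+2\theta$. Therefore
$$\|\Phi-\Phi^*\|\ge\frac{\|E\|}{(1+2\theta)(1+2\theta+\|E\|)}\ge\frac{\theta e}{(1+2\theta)(1+3\theta)}=2\kappa e.$$
Now apply (2). ∎

### 3.2 Walk Sequences and Linear-Size Surrogates

**Definition 2.** A *walk sequence* is a summable sequence of the form
$$\nu_r=b^\top C^{r-2}b\qquad(r\ge2),$$
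where $C$ is a finite symmetric matrix, and $b$ and $C$ are entrywise nonnegative. For a coefficient vector $\beta$, define
$$\rho(\beta)=\inf\Bigl\{\sum_{r\ge2}|\beta_r-\nu_r|:\ \nu\text{ is a walk sequence and }\sum_{r\ge2}\nu_r\le\sum_{r\ge2}\beta_r\Bigr\}.$$

Taking $\nu=0$ shows that $\rho(\beta)\le1$. Summability forces $b$ to lie in the span of the eigenvectors of $C$ with eigenvalues in $(-1,1)$. Thus every walk sequence has the form
$$\nu_r=\sum_ja_j\lambda_j^{r-2},\qquad a_j\ge0,\quad|\lambda_j|<1.\tag{3}$$

The following construction is a discrete relative of the extension technique. Its last assertion is the known double-cover identity.

**Theorem 1 (Linear-Size Surrogates).** *Fix $\beta$, $\alpha$ and $\epsilon>0$. Every $G$ has a surrogate of size $O(m)$ and error at most $\frac\theta2\rho(\beta)+\epsilon$. The implied constant depends only on $\beta$, $\alpha$ and $\epsilon$. If $\beta$ has order at most two, there is a surrogate of size at most $3m$ and error zero.*

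*Proof.* Take a walk sequence admissible in Definition 2, and put $\phi=\sum_{j\ge0}C^jb$. Then $\phi=b+C\phi$ and $b^\top\phi=\sum_r\nu_r$. Delete the indices with $\phi_j=0$, which do not affect $\nu$, and let $k$ indices remain.

Introduce a hidden agent $(v,j)$ of resistance zero for every $v\in V$ and every index $j$. For each edge $uv$ of $G$, add the following edges, omitting those of weight zero:

- $u$ to $v$, with weight $\beta_1$;
- $u$ to $(v,j)$ and $v$ to $(u,j)$, with weight $b_j\phi_j$;
- $(u,i)$ to $(v,j)$, with weight $\phi_iC_{ij}\phi_j$.

If $\sum_{r\ge2}(\beta_r-\nu_r)>0$, also add a hidden agent of resistance one and innate opinion $1/2$. Join it to each $u\in V$ with weight $d_u\sum_{r\ge2}(\beta_r-\nu_r)$. The agents of $V$ keep the resistance $\alpha$. The size is at most $(k+1)^2m+n$.

The degrees are $\deg(u)=d_u$ and $\deg(v,j)=d_v\phi_j^2$. All factors $\phi_j$ therefore cancel in the weight of an excursion. The excursions of length $r\ge2$ from $u$ to $v$ have total weight $\nu_rd_u(P^r)_{uv}$. Writing $P_\nu=\beta_1P+\sum_{r\ge2}\nu_rP^r$, we obtain $\tilde L=D(I-P_\nu)$ and $K=D/\theta$. Hence
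$$\Phi-\Phi^*=\theta\,\Phi(P_\nu-P_\beta)\Phi^*.$$
Since $P_\nu$ is substochastic, $\|\Phi\|\le1=\|\Phi^*\|$. Both models output the constant $1/2$ when $s$ is the constant $1/2$. It follows that
$$\operatorname{err}(H)\le\tfrac12\|\Phi-\Phi^*\|\le\frac\theta2\sum_{r\ge2}|\beta_r-\nu_r|.$$
Choose $\nu$ close to the infimum. For order at most two, take $b=\sqrt{\beta_2}$ and $C=0$. ∎

**Example.** Consider three kinds of coefficients.

I. The geometric weights $\beta_r=(1-\lambda)\lambda^{r-1}$ form a walk sequence with $k=1$. They have exact surrogates of size $4m$, although their order is infinite.

II. By Cauchy–Schwarz, walk sequences and their limits satisfy $\nu_r^2\le\nu_2\nu_{2r-2}$. Hence $\rho(\beta)>0$ whenever $\beta$ has finite order at least three. Taking $r=3$ gives the same conclusion for the heat-kernel weights $\beta_r\propto\lambda^r/r!$.

III. For $\beta=(\frac13,\frac13,\frac13)$, we have $\rho(\beta)=(2\sqrt2-2)/3$. To see this, put $a=3-2\sqrt2$. The inequality $\lambda^2/(1-\lambda)\ge\lambda-a$ on $(-1,1)$ and (3) give $\sum_{r\ge4}\nu_r\ge\nu_3-a\nu_2$. So the distance is at least
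$$a(\nu_2-\tfrac13)+(\tfrac13-\nu_3)+\nu_3-a\nu_2=\tfrac{1-a}3.$$
Equality holds for $\nu_r=\frac13(1-1/\sqrt2)^{r-2}$.

## 4 Quadratic Lower Bound on Trees

In this section, we show that order three already forces quadratic size. The reason is that the excursion weights of a small network agree, on all but a few pairs, with a positive semidefinite matrix of small diagonal.

**Lemma 2.** *For a network with $M$ edges and $\eta\in(0,1)$, there is a positive semidefinite matrix $Q\in\mathbb R^{V\times V}$ such that:*

1. *$0\le Q_{uv}\le W_{uv}$ for all $u\ne v$;*
2. *$Q_{uv}=W_{uv}$ for all but at most $M/\eta^2$ unordered pairs of distinct nodes;*
3. *$Q_{uu}\le\frac\eta{1-\eta}W_u$ for all $u$.*

*Proof.* Let $Z_u=\{x:h_x(u)>\eta\}$. The only terminal in $Z_u$ is $u$. For an excursion from $u$ to $v$, let $\tau$ be its first time outside $Z_u$ and $\sigma$ its last time outside $Z_v$. Define $Q_{uv}$ as the total weight of the excursions for which both times exist and $\tau\le\sigma$. Item 1 is immediate.

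For these excursions, $0<\tau\le\sigma<\ell$. Let $f_u(x)$ be the total weight of the walks that start at $u$, then visit only interior nodes, and end on first leaving $Z_u$, at $x$. Cutting at $\tau$ and $\sigma$ gives $Q_{uv}=f_u^\top\Gamma_Uf_v$, where $U$ is the set of all interior nodes. By (1), $Q$ is positive semidefinite.

Suppose that $u\ne v$ and no edge joins $Z_u$ to $Z_v$. Every excursion from $u$ to $v$ has $x_{\tau-1}\in Z_u$, so $x_\tau\notin Z_v$ and $\tau\le\sigma$. Thus $Q_{uv}=W_{uv}$. Each node lies in at most $1/\eta$ of the sets $Z_u$, which proves item 2.

Finally, a walk that has left $Z_u$ ends at $u$ with probability at most $\eta$. It ends at another terminal with probability at least $1-\eta$. This proves item 3. ∎

**Theorem 2 (Quadratic Size).** *Let $\beta$ have finite order $T\ge3$, and put $q=2^{1-T}\beta_T$. Let $G$ consist of $N\ge4$ paths of length $T-1$, joined at a common end. Every surrogate of size at most $2^{-13}q^4N^2$ has error at least $\kappa q^2/8$.*

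*Proof.* Put $\eta=q^2/8$ and $K'=\theta K$. By Lemma 1, it suffices to derive a contradiction from
$$\|K'^{-1}\tilde L-(I-P_\beta)\|\le\eta.\tag{4}$$
Call the neighbors of the center *inner* nodes. A leaf $u$ and an inner node $v$ on different paths are at distance $T$, so
$$(P_\beta)_{uv}=2q/N,\qquad(P_\beta)_{vu}=q/N.$$
Distinct leaves are at distance $2T-2>T$, so $P_\beta$ vanishes between them.

Apply Lemma 2 to the network of the surrogate. At most $N^2/64$ pairs are exceptional in item 2. Discard every leaf or inner node that belongs to more than $N/8$ exceptional leaf–inner pairs. This discards at most $N/8$ nodes of each kind. Let $V_1$ be the remaining leaves and $V_2$ the remaining inner nodes. Every node of either set has at least $N-1-N/4\ge N/2$ nonexceptional partners in the other set on different paths.

Write $Q(\cdot,\cdot)$ for block sums and $K'(\cdot)$ for sums of diagonal entries. Applying (4) to the rows in $V_1$, and then to those in $V_2$, gives
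$$Q(V_1,V_2)\ge(q-\eta)K'(V_1),\qquad Q(V_1,V_2)\ge(q/2-\eta)K'(V_2).$$
Also by (4), $W_u\le(1+\eta)K'_u$ for every $u$. For a leaf $u$, the sum of $W_{uv}$ over the other leaves $v$ is at most $\eta K'_u$. Items 1 and 3 now give
$$Q(V_1,V_1)\le\frac{2\eta}{1-\eta}K'(V_1),\qquad Q(V_2,V_2)\le\frac{1+\eta}{1-\eta}K'(V_2).$$
Positive semidefiniteness implies $Q(V_1,V_2)^2\le Q(V_1,V_1)Q(V_2,V_2)$. Consequently,
$$(q-\eta)(q/2-\eta)\le\frac{2\eta(1+\eta)}{(1-\eta)^2}.$$
Since $q\le1/4$, the left side exceeds $0.45q^2$ and the right side is below $0.26q^2$. This is a contradiction. ∎

Here $m=N(T-1)=n-1$, so the size bound is $\Omega(m^2)$ for fixed $\beta$. The graph with weight matrix $DP_\beta$ is an exact surrogate of size $O(m^2)$.

The theorem also applies to spectral sparsifiers. Every Laplacian on $n$ nodes has a $(1+\epsilon)$-sparsifier with $O(n/\epsilon^2)$ edges (Batson et al. 2012). Take such a sparsifier $\tilde L$ of $D(I-P_\beta)$, scaled so that $\tilde L\preceq D(I-P_\beta)$. Then $I-D^{-1}\tilde L$ is stochastic and defines a surrogate. If $\epsilon$ is a sufficiently large constant multiple of $n^{-1/2}$, Theorem 2 gives error $\Omega(1)=\Omega(\epsilon\sqrt n)$. Thus spectral similarity alone cannot give an error bound of the form $\epsilon\cdot o(\sqrt n)$.

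## 5 Optimal Error of Almost Linear-Size Surrogates

In this section, we prove a converse to Theorem 1. We first extract a walk sequence from an arbitrary network, and then apply the result on expanders of large degree and girth.

### 5.1 Extracting a Walk Sequence from a Network

Fix an integer $R\ge2$, and suppose that $G$ has girth greater than $4R+4$. We will mark some ordered two-edge paths of $G$, in a way that is invariant under reversal. A pair $(u,v)$ is *good* if $1\le\operatorname{dist}(u,v)\le R$ and the geodesic from $u$ to $v$ contains no marked path.

For a network and a set $S\subseteq V$, let $g_r$ be the sum of $W_{uv}$ over the good pairs in $S\times S$ at distance $r\ge1$. Let $g_0$ be the sum over all other ordered pairs of distinct nodes of $S$. Put $\bar W=\sum_{u\in S}W_u$.

**Lemma 3.** *Let $0<\eta\le1/4$. For every network with $M$ edges, one can mark at most $(4R+2)M/\eta^2$ paths so that the following holds. For every $S\subseteq V$, there are a number $\nu_1\ge0$ and a walk sequence $(\nu_r)_{r\ge2}$ with*
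$$\sum_{r\ge1}\nu_r\le\frac{\bar W}{1-\eta},\qquad\sum_{r\ge1}|\nu_r-g_r|\le g_0+25R\eta\bar W.$$

*Proof.* We let a token move on $G$ in response to an excursion in the network. Most excursions with good ends drive the token along the geodesic, in both directions of time. This lets us cut them into pieces that factor as in Definition 2.

**Step 1: the marked paths.** For adjacent nodes $c,c'$ of $G$, put
$$B_{cc'}=\{v\in V:\ \operatorname{dist}(c,v)\le R,\ \operatorname{dist}(c',v)=\operatorname{dist}(c,v)+1\}.$$
By the girth assumption, a node $v$ within distance $R$ of $c$ lies outside $B_{cc'}$ exactly when $c'$ follows $c$ on the geodesic to $v$. Mark the path $(c,c',c'')$ if some edge $xy$ of the network, in either orientation, satisfies
$$h_x(B_{cc'})>\eta\quad\text{and}\quad h_y(B_{c''c'})>\eta.$$

If $v\in B_{cc'}$ and $v'\in B_{c''c'}$, then $(c,c',c'')$ lies on a nonbacktracking walk from $v$ to $v'$ of length at most $2R+2$. That walk is unique, so each pair $(v,v')$ arises from at most $2R+1$ paths. Thus, for all $x$ and $y$,
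$$\sum_{(c,c',c'')}h_x(B_{cc'})\,h_y(B_{c''c'})\le2R+1.$$
Each oriented edge therefore marks at most $(2R+1)/\eta^2$ paths, as required.

Say that a network node $x$ *pushes* $c$ to its neighbor $c'$ if $h_x(B_{cc'})\le\eta$. Let $U_c$ be the set of network nodes that push $c$ to no neighbor. The only terminal in $U_c$ is $c$. The marking rule has the following consequence.

> $(\ast)$ If $(c,c',c'')$ is unmarked, $x\in U_c$, and $y$ is adjacent to $x$, then $h_y(B_{c''c'})\le\eta$. In particular, $y\notin U_{c''}$.

For $x\notin U_c$, let $\operatorname{next}_c(x)$ be the first neighbor to which $x$ pushes $c$, in a fixed ordering of $V$. Put
$$F_{cc'}=\{x\in U_{c'}\setminus U_c:\ \operatorname{next}_c(x)=c'\}.$$

**Step 2: the token usually follows the geodesic.** Given an excursion $x_0,\dots,x_\ell$ from $u\in V$, start the token at $u$. Suppose that it is at $c$ when $x_t$ is read. If $x_t\in U_c$, it stays. Otherwise an *alarm* occurs. The token then moves to $c'$ if $x_t\in F_{cc'}$, and halts for good if there is no such $c'$. Until it halts, its position $c$ after time $t$ satisfies $x_t\in U_c$.

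Let $\Lambda_u$ be the total weight of excursions from $u$ that have an alarm. At the first alarm, $h_{x_t}(u)\le\eta$, because $u\in B_{uc'}$ for every neighbor $c'$. So the excursions that have an alarm and return to $u$ weigh at most $\eta\Lambda_u$. It follows that
$$\Lambda_u\le W_u/(1-\eta).\tag{5}$$

Consider an alarm at time $t$, with the token at $c$ and $x=x_t$. Among the nodes $v$ for which $v=c$ or $(c,v)$ is good, call $v$ *missed* if the token does not move closer to $v$. We claim that the missed nodes have $h_x$-measure at most $3\eta$.

Put $c'=\operatorname{next}_c(x)$. If $x\in U_{c'}$, the token moves to $c'$, and all missed nodes lie in $B_{cc'}$. Otherwise, put $c''=\operatorname{next}_{c'}(x)$. The set $B_{cc'}\cup B_{c'c''}$ has measure at most $2\eta$. If a missed node $v$ lies outside it, then the geodesic from $c$ to $v$ begins with $(c,c',c'')$. This path is then unmarked, and $v\in B_{c''c'}$. Since $x_{t-1}\in U_c$, property $(\ast)$ gives $h_x(B_{c''c'})\le\eta$. This proves the claim.

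Call an excursion with good ends $(u,v)$ *tracked* if the token moves closer to $v$ at every alarm. The token then traverses the entire geodesic, since its final position $c$ satisfies $v\in U_c$. If the excursion is not tracked, then $v$ is missed at one of the first $R+1$ alarms. Alarms are stopping times, and the missed set is determined by the past. By the strong Markov property, the untracked excursions from $u$ with good ends weigh at most $3(R+1)\eta\Lambda_u$.

Let $\mathcal D$ consist of the excursions with good ends in $S$ that are tracked and whose reversals are tracked. By (5) and reversibility, the remaining excursions with good ends in $S$ have total weight at most
$$\zeta=6(R+1)\frac{\eta}{1-\eta}\bar W.\tag{6}$$

**Step 3: a family of excursions counted by a walk sequence.** A *crossing from $c$ to $c'$* is a walk that starts in $F_{c'c}$, ends in $F_{cc'}$, and has all its other nodes in $U_c\cap U_{c'}$. Its reversal is a crossing from $c'$ to $c$.

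Call an excursion *regular of span $r\ge1$* if there are a walk $c_0,\dots,c_r$ in $G$ and times
$$0=\tau_0\le\sigma_1<\tau_1\le\sigma_2<\dots\le\sigma_r<\tau_r\le\sigma_{r+1}=\ell\tag{7}$$
with the following properties:

- $x_t\in U_{c_i}$ whenever $\tau_i\le t\le\sigma_{i+1}$, for $0\le i\le r$;
- the piece from time $\sigma_i$ to time $\tau_i$ is a crossing from $c_{i-1}$ to $c_i$, for $1\le i\le r$.

These data are unique. Indeed, $c_0=x_0$, and the token has alarms exactly at $\tau_1,\dots,\tau_r$, where it moves to $c_1,\dots,c_r$. Moreover, $\sigma_i$ is the last time before $\tau_i$ at which the excursion is outside $U_{c_i}$.

Let $\nu_r$ be the total weight of regular excursions of span $r$ with both ends in $S$. Every regular excursion has an alarm, so (5) gives $\sum_{r\ge1}\nu_r\le\bar W/(1-\eta)$.

Index vectors and matrices by the pairs $(c,x)$ in which $x$ is an interior node of $U_c$. Define the following objects.

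- $\Gamma$ is block diagonal. Its block for $c$ is $\Gamma_U$, with $U$ the set of interior nodes of $U_c$.
- $J_{(c,x),(c',y)}$ is the total weight of crossings from $c$ to $c'$ that start at $x$, end at $y$, and use only interior nodes.
- $f_{(c,x)}$ is the total weight of walks that start at some $u\in S$, then visit only interior nodes, and stay in $U_u$ until they finish with a crossing from $u$ to $c$ ending at $x$.

All entries are finite and nonnegative, and $J$ is symmetric. For $r\ge2$, cut a regular excursion at $\tau_1,\sigma_2,\tau_2,\dots,\tau_{r-1},\sigma_r$. The first piece and the reversal of the last piece are counted by $f$. The pieces between them are counted alternately by $\Gamma$ and $J$. Conversely, any such pieces concatenate to a regular excursion. By uniqueness,
$$\nu_r=f^\top\Gamma(J\Gamma)^{r-2}f.$$
Write $\Gamma=YY^\top$ as in (1). Then $\nu_r=b^\top C^{r-2}b$ with $b=Y^\top f$ and $C=Y^\top JY$. Hence $(\nu_r)_{r\ge2}$ is a walk sequence.

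**Step 4: the excursions in $\mathcal D$ are regular.** Take one whose ends are joined by the geodesic $c_0,\dots,c_r$. Let $\tau_i$ be the time at which its token moves to $c_i$. Let $\sigma_i$ be the time, in the original indexing, at which the token of the reversed excursion moves from $c_i$ to $c_{i-1}$. Both sequences are strictly increasing for $1\le i\le r$. Also,
$$x_{\tau_i}\in F_{c_{i-1}c_i},\qquad x_{\sigma_i}\in F_{c_ic_{i-1}}.$$
Put $\tau_0=0$, $\tau_{r+1}=\ell+1$, $\sigma_0=-1$ and $\sigma_{r+1}=\ell$. The two tokens give
$$x_t\in U_{c_i}\quad\text{for }t\in[\tau_i,\tau_{i+1})\cup(\sigma_i,\sigma_{i+1}].\tag{8}$$

Since $x_{\tau_i}\notin U_{c_{i-1}}$, we have $\tau_i\notin(\sigma_{i-1},\sigma_i]$. If $\tau_{i-1}>\sigma_{i-1}$, this forces $\tau_i>\sigma_i$. Induction from $\tau_0>\sigma_0$ proves $\sigma_i<\tau_i$ for all $i\le r$.

For $1\le i<r$, the path $(c_{i-1},c_i,c_{i+1})$ is unmarked, and $x_{\tau_i-1}\in U_{c_{i-1}}$. By $(\ast)$, $x_{\tau_i}\notin U_{c_{i+1}}$, so $\tau_i\notin(\sigma_{i+1},\sigma_{i+2}]$. If $\tau_{i+1}\le\sigma_{i+2}$, this forces $\tau_i\le\sigma_{i+1}$. Downward induction from $\tau_r\le\sigma_{r+1}$, together with $\sigma_1\ge0$, proves (7). Both properties in Step 3 now follow from (8), so the excursion is regular of span $r$.

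**Step 5: comparing the weights.** Let $\omega_r$ be the weight of the excursions in $\mathcal D$ whose ends are at distance $r$. Step 4 gives $\omega_r\le\min(g_r,\nu_r)$, and (6) gives $\sum_{r\ge1}(g_r-\omega_r)\le\zeta$.

A regular excursion outside $\mathcal D$ with ends in $S$ has good ends, distinct ends that are not good, or equal ends. These classes weigh at most $\zeta$, $g_0$ and $\eta\bar W/(1-\eta)$, respectively. Therefore
$$\sum_{r\ge1}|\nu_r-g_r|\le g_0+(12R+13)\frac{\eta}{1-\eta}\bar W\le g_0+25R\eta\bar W.\qquad\blacksquare$$

### 5.2 Lower Bound on Ramanujan Graphs

Retuned resistances may concentrate the weights $K_u$ near the few marked paths. We use expansion to remove those nodes.

**Lemma 4 (Lubotzky et al. 1988).** *Let $p,p'\equiv1\pmod4$ be distinct primes with $p'>2\sqrt p$. There is a connected $(p+1)$-regular graph with at most $p'^3$ nodes and girth at least $2\log_pp'$. Its adjacency eigenvalues other than $\pm(p+1)$ have absolute value at most $2\sqrt p$.*

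**Lemma 5.** *For every coefficient vector $\mu$ and $\epsilon\in(0,1)$, there are $\gamma>0$ and arbitrarily large regular graphs $G$ with the following property. For every network with at most $3m^{1+\gamma}$ edges and every positive diagonal matrix $K$,*
$$\|K^{-1}\tilde L-(I-P_\mu)\|\ge\rho(\mu)-\epsilon.$$

*Proof.* Put $\xi=\epsilon/10$, and choose $R\ge2$ with $\sum_{r>R}\mu_r\le\xi$. Let $\eta=\xi/(50R)$ and $\gamma=1/(6R+11)$.

For a large prime $p\equiv1\pmod4$, the prime number theorem for progressions supplies a prime $p'\equiv1\pmod4$ in $[p^{2R+3},2p^{2R+3}]$. Let $G$ be the graph of Lemma 4, of degree $\Delta=p+1$. Its girth exceeds $4R+4$, and $m\le4\Delta^{6R+10}$. As $p\to\infty$, we have $m^\gamma=o(\Delta)$, so the network has $o(n\Delta^2)$ edges. Lemma 3 therefore marks an $o(1)$ fraction of the $n\Delta(\Delta-1)$ ordered two-edge paths. All asymptotic estimates here are uniform over the networks.

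Let $X_0$ be the set of nodes from which a uniform nonbacktracking walk of length $R$ contains a marked path with probability greater than $\xi$. From a uniform start, each two-edge subpath of this walk is uniform. Markov's inequality gives $|X_0|=o(n)$.

Starting with $X=X_0$, repeatedly add a node $u\notin X$ with $\sum_{v\in X}(P_\mu)_{uv}>\xi$. If $X_0$ is empty, nothing is added. Otherwise, suppose that $|X|$ reaches $2|X_0|$. The symmetry of $P_\mu$ then gives $\mathbf 1_X^\top P_\mu\mathbf 1_X\ge\xi|X|$. On the other hand, the eigenvalues $\pm1$ of $P$, when present, are simple and have eigenvectors with entries $\pm1$. So Lemma 4 gives
$$\mathbf 1_X^\top P_\mu\mathbf 1_X\le\Bigl(\frac{2|X|}n+\frac2{\sqrt\Delta}\Bigr)|X|=o(|X|).$$
For large $p$ this is a contradiction. Thus the process stops, and $S=V\setminus X$ is nonempty.

Fix $u\in S$. Draw $r$ from $\mu$, and run the random walk on $G$ from $u$ for $r$ steps. Except with probability $3\xi+R/\Delta\le4\xi$, we have $r\le R$, and the walk is nonbacktracking, avoids marked paths, and ends in $S$. Let $\mu_{u,r}$ be the mass that row $u$ of $P_\mu$ puts on good partners of $u$ in $S$ at distance $r$. Let $\mu_{u,0}$ be the rest of the row, including the diagonal. We have shown that
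$$\mu_{u,0}+\sum_{r\ge1}|\mu_{u,r}-\mu_r|\le8\xi.\tag{9}$$

Let $e$ be the norm in the statement. We may assume $e\le1$, since $\rho(\mu)\le1$. Scale $K$ and the network together so that $\sum_{u\in S}K_u=1$. Row $u$ gives
$$\Bigl|\frac{W_u}{K_u}-1+(P_\mu)_{uu}\Bigr|+\sum_{v\in V\setminus\{u\}}\Bigl|\frac{W_{uv}}{K_u}-(P_\mu)_{uv}\Bigr|\le e.$$
In particular, $\bar W\le2$. Group the terms as in (9), multiply by $K_u$, and sum over $u\in S$. This yields
$$|\bar W-1|+g_0+\sum_{r\ge1}|g_r-\mu_r|\le e+8\xi.$$
The sequence from Lemma 3 satisfies $\sum_{r\ge1}|\nu_r-g_r|\le g_0+\xi$ and $\sum_{r\ge1}\nu_r\le\bar W+\xi$. Hence
$$\sum_{r\ge1}|\nu_r-\mu_r|+\Bigl(\sum_{r\ge1}(\nu_r-\mu_r)\Bigr)_+\le e+10\xi.$$
Deleting the term $r=1$ from both sums does not increase the left side. If necessary, scale $(\nu_r)_{r\ge2}$ down until its sum is $\sum_{r\ge2}\mu_r$. It remains a walk sequence, and it moves in $\ell_1$ by exactly the remaining positive-part term. Therefore $\rho(\mu)\le e+10\xi$. ∎

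### 5.3 Error of the Equilibrium Opinion Vector

Let $\delta^*(\beta,\alpha)$ be the infimum of the numbers $\delta$ such that every connected graph with $m$ edges has a surrogate of size $m^{1+o(1)}$ and error at most $\delta$. The term $o(1)$ may depend on $\beta$, $\alpha$ and $\delta$.

**Theorem 3 (Optimal Error).** *Let $\alpha\in(0,1)$, and let $\beta$ be any coefficient vector. Then*
$$\kappa\,\rho(\beta)\le\delta^*(\beta,\alpha)\le\frac\theta2\,\rho(\beta).$$
*If $\beta_T=1$ for some $T\ge3$, then*
$$\delta^*(\beta,\alpha)=\frac{1-\alpha}2.$$
*In both statements, size $O(m)$ suffices to come within any fixed $\epsilon>0$ of the upper bound. Improving on the lower bound by $\epsilon$ requires size greater than $m^{1+\gamma}$ on infinitely many regular graphs, where $\gamma>0$ depends on $\beta$, $\alpha$ and $\epsilon$.*

*Proof.* The first upper bound is Theorem 1. For the first lower bound, apply Lemma 5 with $\mu=\beta$ and the diagonal matrix $\theta K$, and then apply Lemma 1.

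Now suppose that $\beta_T=1$ with $T\ge3$. Join every agent only to one hidden agent of resistance one and innate opinion $1/2$, keeping the resistance $\alpha$. Then $z_u^H=\alpha s_u+(1-\alpha)/2$. Since $z_u^*-\alpha s_u\in[0,1-\alpha]$, this star has error at most $(1-\alpha)/2$.

For the matching lower bound, take the network of any surrogate of size $M\le m^{1+\gamma}$. Attach a new terminal to each $u\in V$ by an edge of weight $K_u$, and declare $u$ interior. Identify the new terminals with $V$. On the graphs of Lemma 5, this network has at most $2M+n\le3m^{1+\gamma}$ edges. Its reduced Laplacian is
$$K-K(K+\tilde L)^{-1}K=K(I-\Phi).$$
Expanding $\Phi^*$ as a geometric series gives $I-\Phi^*=(1-\alpha)(I-P_\mu)$, where
$$\mu_{jT}=\alpha(1-\alpha)^{j-1}\qquad(j\ge1)$$
and all other $\mu_r$ vanish. Lemma 5, applied with the diagonal matrix $(1-\alpha)K$, shows that
$$\|\Phi-\Phi^*\|\ge(1-\alpha)(\rho(\mu)-\epsilon).$$
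By (2), it remains to prove that $\rho(\mu)=1$.

For $r\ge3$, let $r'$ be the largest even integer smaller than $r$. By (3), every walk sequence satisfies $\nu_r\le\nu_{r'}$. Since $T\ge3$, the numbers $(jT)'$ are distinct, and none is a multiple of $T$. Therefore
$$\sum_{r\ge2}|\mu_r-\nu_r|\ge\sum_{j\ge1}\bigl(\mu_{jT}-\nu_{jT}+\nu_{(jT)'}\bigr)\ge1.\qquad\blacksquare$$

Walk sequences can be rescaled, so $\rho(\beta)=0$ exactly when $(\beta_r)_{r\ge2}$ is an $\ell_1$-limit of walk sequences. Theorem 3 thus gives the following classification.

**Corollary 1.** *For every coefficient vector $\beta$ and every $\alpha\in(0,1)$, the following are equivalent:*

1. *For each $\delta>0$, all graphs have surrogates of size $m^{1+o(1)}$ and error at most $\delta$.*
2. *For each $\delta>0$, all graphs have surrogates of size $O(m)$ and error at most $\delta$.*
3. *The sequence $(\beta_r)_{r\ge2}$ is an $\ell_1$-limit of walk sequences.*

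## 6 Conclusion

In this paper, we determined which higher-order FJ models with a common resistance can be replaced by sparse undirected classical ones. The second-order model, used in the experiments of Zhang et al. (2021), has the same equilibrium as a classical model with one hidden copy of each agent. Every finite order beyond two requires quadratic size on some trees at a small constant error. At almost linear size, the best error is governed by the distance to walk sequences. For pure orders beyond two, no such surrogate improves in the worst case on a star.

These bounds concern a single undirected model that serves all innate opinion vectors. They do not exclude good accuracy for one fixed vector or on average over agents, and they are not lower bounds on running time. Symmetry is essential. In a directed model, hidden agents $(v,j)$ for $1\le j<T$ can average the opinions of $(w,j-1)$ over the neighbors $w$ of $v$, where $(w,0)=w$. If $u$ gives weight $\beta_rP_{uw}$ to $(w,r-1)$, the equilibrium is exact, and only $O(Tm)$ arcs are used.

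Two questions remain open: the exact value of $\delta^*(\beta,\alpha)$ for general $\beta$, and the trade-off between error and size in the range between $m^{1+o(1)}$ and $m^2$.
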